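# Statistical Mechanics of Exact Time-Domain Ensembles: When the History of a Student Surrounds Its Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-domain ensemble combines, with nonnegative weights, copies of one online student taken at different times. We ask how many examples $m_*$ are needed before some such combination reproduces the teacher exactly. The weights may depend on the teacher. We treat the two models of Miyoshi and Okada, with $N$-dimensional isotropic Gaussian inputs and a constant learning rate $\eta$. One is a noisy linear perceptron with $0<\eta<2$. The other is a simple perceptron with a nonmonotonic teacher of noncritical width, where the target is the teacher's axis. We prove that $(\lambda m_*-N^2)/N^{3/2}$ converges in law to a Gaussian with unit variance and an explicit positive mean, where $\lambda$ is the decay rate of the two-time overlap. The diffusion approximation of learning gives mean zero, so it misplaces the transition even as $N\to\infty$. We also obtain the limiting error of the best ensemble of equally spaced copies on the time scale $N^2$.

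**Keywords:** ensemble learning, online learning, generalization error, convex hull, phase transition

## 1. Introduction

An online learner changes its weights after each example and never returns to that example. If the learning rate is constant and the teacher is noisy or unlearnable, the weights keep moving after the order parameters have settled. This motion can be exploited by averaging the past weights [1] or by letting them vote [2].

Miyoshi, Uezu and Okada [3] and Miyoshi and Okada [4] studied such combinations by statistical mechanics under the name of time-domain ensemble learning. They called the past copies of the student *brothers*, and calculated the error of $K$ brothers with given nonnegative weights. In their linear model, the mean of well-separated brothers tends to the teacher when $K\to\infty$ after $N\to\infty$. This suggests a question about finite histories: when does the teacher first become *exactly* a combination of the brothers? Until that moment there is an input on which all brothers err on the same side, and no weighting can repair it.

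This is a question about convex hulls. About $2d$ independent symmetric points are needed to surround the origin of $\mathbb R^d$ [5]. Gardner's formula [6], derived from Gordon's inequality by Stojnic [7], gives the distance to the hull before that happens. Correlated pairs were treated in [8]. Eldan [9] studied random walks and spherical Brownian motion. Tikhomirov and Youssef [10] compared a spherical walk of fixed step angle with a Gaussian matrix, and showed that order $d$ steps are needed, without a sharp constant. Exact probabilities and Gaussian transitions are known for walks with symmetric exchangeable increments [11] and, by recent work of Kabluchko [12], for continuous Ornstein–Uhlenbeck paths.

The last result is the closest to ours, but it does not cover a student. The student's steps are discrete and depend on its state. It differs from an Ornstein–Uhlenbeck path by a relative amount $N^{-1/2}$, which is also the relative width of the transition.

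In this paper we resolve the transition for both models of [4]. We show that the non-Gaussian character of the motion has no effect inside the critical window, whereas its discreteness shifts the transition by an explicit number of standard deviations. We also calculate the best error before the transition, which yields the sharp constant for the spherical walk of [10].

## 2. Model

The teacher $B\in\mathbb R^N$ is fixed, with $\|B\|=\sqrt N$. The initial student $J^0$ has independent $\mathcal N(0,1)$ components. The inputs $x^m$ are independent, with independent $\mathcal N(0,1/N)$ components. The update is
$$J^{m+1}=J^m+f^mx^m .$$
We write $v^m=B\cdot x^m$, $r^m=B\cdot J^m/N$, $l^m=\|J^m\|/\sqrt N$ and $R^m=r^m/l^m$.

**Linear Case.** Here $f^m=\eta\,(v^m+n_B^m-J^m\cdot x^m-n_J^m)$. The noises are independent centered Gaussians with variances $\sigma_B^2$ and $\sigma_J^2$. We assume $0<\eta<2$ and $\sigma^2\equiv\sigma_B^2+\sigma_J^2>0$.

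**Nonlinear Case.** The teacher answers $o(v)=\operatorname{sgn}((v-a)v(v+a))$. The student uses the perceptron rule $f^m=\frac\eta2\,(o(v^m)-\operatorname{sgn}(J^m\cdot x^m))$. We assume $\eta>0$, $0<a<\infty$ and $a\ne\sqrt{2\ln2}$, the critical width of [13]. Thus $R_*\equiv2e^{-a^2/2}-1$ satisfies $0<|R_*|<1$.

These assumptions hold throughout, and all parameters are fixed as $N\to\infty$. Averages are written $\langle\cdot\rangle$. The standard Gaussian measure is $Dv$, its distribution function is $\Phi$, and $H=1-\Phi$. "W.h.p." means with probability tending to one, and $O_P$, $o_P$ denote orders in probability.

## 3. Theory

### 3.1 Generalization error and exact ensembles

An ensemble has the weight vector $\bar J=\sum_kC_kJ^{m_k}$, where $C_k\ge0$ and $\sum_kC_k=1$.

**Linear Case.** Put $Y^m=J^m-B$ and $d=N$. If $\bar J$ is read without output noise, its generalization error is
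$$\epsilon_g=\frac{\sigma_B^2}{2}+\frac1{2N}\Big\|\sum_kC_kY^{m_k}\Big\|^2. \tag{1}$$
We call the ensemble *exact* if $\bar J=B$.

**Nonlinear Case.** Let $Y^m$ be the component of $J^m$ orthogonal to $B$, and put $d=N-1$. The normalization of the brothers used in [4] can be absorbed into the $C_k$. If $\bar R$ is the direction cosine of $\bar J$ and $B$, then $\epsilon_g=\epsilon(\bar R)$, where
$$\epsilon(R)=\int Dv\,H\!\left(\frac{o(v)Rv}{\sqrt{1-R^2}}\right),\qquad 
\frac{1-\bar R^2}{\bar R^2}=\frac{\|\sum_kC_kY^{m_k}\|^2}{N(\sum_kC_kr^{m_k})^2}. \tag{2}$$
We call the ensemble *exact* if $\bar J$ is a positive multiple of $R_*B$.

In both cases, $m_*$ is the least $n$ for which $J^0,\dots,J^n$ admit an exact ensemble. Put $y^m=\|Y^m\|/\sqrt N$ and $U_m=Y^m/\|Y^m\|$. Exactness requires the origin to lie in the convex hull of the $U_m$.

### 3.2 Differential equations for order parameters, and the clock

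Project $\sqrt Nx^m$ onto the $d$-dimensional space containing the $Y^m$, and write the result as $\gamma U_m+\chi\xi$. Here $\gamma$ is standard Gaussian, $\chi$ has the chi law with $d-1$ degrees of freedom, and $\xi$ is a uniform unit vector orthogonal to $U_m$. If $\theta_{m+1}$ is the angle between $U_m$ and $U_{m+1}$, then
$$r^{m+1}=r^m+\frac{fv}N,\quad (y^{m+1})^2=(y^m)^2+\frac{2fy^m\gamma}N+\frac{f^2(\gamma^2+\chi^2)}{N^2},\quad \tan\theta_{m+1}=\frac{|f|\chi}{Ny^m+f\gamma}. \tag{3}$$
The first equation is needed only in the nonlinear case.

These scalar recursions do not involve $\xi$. Hence, given all the scalars, the directions form an *isotropic walk*
$$U_m=\cos\theta_m\,U_{m-1}+\sin\theta_m\,\xi_m ,$$
where, given the past, $\xi_m$ is a uniform unit vector orthogonal to $U_{m-1}$. For angles below $\pi/2$, we define the *clock* of the walk by
$$s_m=-\sum_{i=1}^m\ln\cos\theta_i .$$

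We next examine the mean flow of (3) in the time $t=m/N$.

**Linear Case.** The flow is $dy^2/dt=-2\eta y^2+\eta^2(y^2+\sigma^2)$. It converges exponentially to $y_*^2=\eta\sigma^2/(2-\eta)$.

**Nonlinear Case.** With $(r,y)=l(\cos\varphi,\sin\varphi)$, the flow is
$$\dot r=\frac{\eta}{\sqrt{2\pi}}(R_*-\cos\varphi),\qquad \dot y=-\frac{\eta}{\sqrt{2\pi}}\sin\varphi+\frac{\eta^2\epsilon}{2y}.$$
Its only fixed point has $R=R_*$ and $y_*^2=\pi\eta^2\epsilon_*^2/(2(1-R_*^2))$, where $\epsilon_*=\epsilon(R_*)$.

This point attracts every orbit in $y>0$. Indeed, $\dot l<0$ for large $l$, and $\dot y>0$ for small $y$ because $\min\epsilon>0$. So orbits stay in compact sets.

Rotating the student through $d\varphi$ changes its output with probability $d\varphi/\pi$, so $|\partial_\varphi\epsilon|\le1/\pi$. The best prediction of that output from $v$ is $\pm\operatorname{sgn}v$, so $\epsilon\ge\min(\varphi,\pi-\varphi)/\pi$. The divergence of the flow is therefore
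$$-\frac{\eta}{\sqrt{2\pi}\,l}-\frac{\eta^2}{2y^2}\,(\epsilon-\sin\varphi\cos\varphi\,\partial_\varphi\epsilon)<0 .$$
The Jacobian determinant is positive: with respect to $(R,y)$ the derivative is triangular with negative diagonal, and $\partial R/\partial r>0$. Thus the fixed point is exponentially stable. Bendixson's criterion excludes cycles, and the Poincaré–Bendixson theorem gives convergence.

Let $\lambda$ be the value of $\langle f^2\rangle/(2y^2)$ at the fixed point. By the two-time equation of [4], it is also the rate at which the overlap $q^{t,t'}$ of two brothers relaxes in the steady state. Let $\mu$ be $\lambda$ divided by the probability of an update. Then
$$\lambda=\mu=\eta\quad\text{(linear)},\qquad \lambda=\frac{1-R_*^2}{\pi\epsilon_*},\quad \mu=\frac{\lambda}{\epsilon_*}\quad\text{(nonlinear)}. \tag{4}$$

**Lemma 1.** *Let $m_0=\lceil N^{5/4}\rceil$, and let $n$ be of order $N^2$. The following hold in probability.*

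*(a) $\max_{m\le n}\theta_m\to0$, $\ s_{m_0}=O_P(N^{1/4})$, and $s_n=\lambda n/N+O_P(N^{1/3})$.*

*(b) Uniformly for $m_0\le m\le n$, we have $y^m\to y_*$, and $R^m\to R_*$ in the nonlinear case. Also $s_{m+\lfloor tN\rfloor}-s_m\to\lambda t$ for each fixed $t$.*

*(c) Uniformly in the same range, the nonzero clock increments are $(1+o(1))\mu T_m/N$. The $T_m$ are independent $\chi_1^2$ variables in the linear case, and $T_m=1$ in the nonlinear case.*

*Proof.* Let $Z^m$ be $(y^m)^2$ or $(r^m,(y^m)^2)$, and let $F$ be its mean vector field. Stop the process when it leaves a compact neighborhood, inside $y>0$, of the closure of the limiting orbit. By (3), $N(Z^{m+1}-Z^m)$ has conditional mean $F(Z^m)+O(1/N)$ and bounded conditional moments of every order.

Fix $t$. By Burkholder's inequality and a union bound, w.h.p. the martingale part stays below $N^{-2/5}$ on every window of $tN$ steps. By Gronwall's inequality, $Z^m$ follows the flow within $O(N^{-2/5})$ on each window. Choose $t$ so that the flow brings the initial point near the fixed point $Z_*$, and halves distances to $Z_*$ there. Iteration shows that the process is not stopped and that $|Z^m-Z_*|\le N^{-1/3}$ for $m\ge m_0$.

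W.h.p., $|f|,|\gamma|\le\ln N$ and $\chi^2/N\to1$ at all steps. Hence
$$s_{m+1}-s_m=\frac{f^2\chi^2}{2N^2(y^m)^2}\Big(1+O\Big(\frac{\ln^2N}N\Big)\Big).$$
This proves (c), since $f$ is conditionally centered Gaussian in the linear case and $|f|\in\{0,\eta\}$ in the nonlinear case.

Put $\lambda(Z)=\langle f^2\rangle/(2y^2)$. The leading factor above has conditional mean $\lambda(Z^m)/N+O(N^{-2})$, and $N$ times it has bounded moments. The window estimate then gives the rest of (b), and summation gives
$$s_n=\frac1N\sum_{m<n}\lambda(Z^m)+O_P(\ln^2N).$$
Since $F'(Z_*)$ is invertible, $\lambda(Z)-\lambda$ equals a linear function of $F(Z)$ plus $O(|Z-Z_*|^2)$. The sum $N^{-1}\sum F(Z^m)$ equals $Z^n-Z^0+O_P(1)$. The quadratic terms contribute $O(N^{1/4}+N^{1/3})$. This proves (a). ∎

### 3.3 The cone of ensembles

In Sections 3.3–3.5 we consider any isotropic walk with deterministic angles, bounded clock increments and $s_n=O(d)$. We delete steps of angle zero. After a random rotation, we may assume that $U_0$ is uniform.

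Put $\theta_0=\pi/2$, $\xi_0=U_0$ and $\omega_m=\sin\theta_m$. Then $U_m=\sum_iL_{mi}\xi_i$, where $L$ is lower triangular with
$$L_{mi}=\omega_ie^{-(s_m-s_i)}\quad(i\le m),\qquad \Sigma_{mk}\equiv(LL^{\mathsf T})_{mk}=e^{-|s_m-s_k|}.$$
Let $\mathcal K=\{L^{\mathsf T}C:C\ge0\}$. Let $\mathcal S$ be its set of unit vectors, $\mathcal K^\circ$ its polar cone, and $\Pi$ the projection onto $\mathcal K$. Recall that
$$\|\Pi z\|=\big(\max_{c\in\mathcal S}z\cdot c\big)_+=\operatorname{dist}(z,\mathcal K^\circ).$$
We say that a matrix $M$ *absorbs* if $Mc=0$ for some $c\in\mathcal S$. The walk surrounds the origin exactly when the matrix with columns $\xi_m$ absorbs.

The vector $p=L^{-1}(1,\dots,1)^{\mathsf T}$ has entries $p_m=\omega_m/(1+\cos\theta_m)$, and $p\cdot L^{\mathsf T}C=\sum_mC_m$. A vector $c$ lies in $\mathcal K$ exactly when $e^{-s_m}c_m/\omega_m$ is nonnegative and nonincreasing. In particular $p\in\mathcal K$.

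We will use three elementary bounds. With the blocks $I_j=\{m:j\le s_m<j+1\}$,
$$\sum_m\omega_m^2=O(d),\qquad \sum_{m<n}\omega_{m+1}^2(Lz)_m^2=O(\|z\|^2),\qquad \sum_j\Big(\sum_{m\in I_j}C_m\Big)^2\le e\ \ \text{if }L^{\mathsf T}C\in\mathcal S. \tag{5}$$
The first two follow from $\omega_m^2\le2(s_m-s_{m-1})$ for $m\ge1$, which bounds the row sums of $\Sigma\operatorname{diag}(\omega_{m+1}^2)$. The third holds because all entries of $\Sigma$ are positive, and those within a block exceed $1/e$.

Let $h$ be standard Gaussian in $\mathbb R^{n+1}$, and let $W$ be a standard Brownian motion. For $\kappa\ge0$, define
$$\Gamma(\kappa)=\|\Pi(h+\kappa p)\|^2,\qquad \delta=\langle\Gamma(0)\rangle,\qquad \mathcal M_\kappa(S)=\Big\langle\sup_{t\in S\cup\{0\}}(W_t+\kappa\sqrt t-t)\Big\rangle .$$
The next lemma is a form of the classical link between isotonic regression and concave majorants.

**Lemma 2.** *Put $t_m=e^{2s_m}$ and realize $(Lh)_m$ as $W_{t_m}/\sqrt{t_m}$. Then*
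$$\Gamma(\kappa)=2\int_0^\infty\max_m\big(W_{t_m}+\kappa\sqrt{t_m}-bt_m\big)_+db,\qquad \langle\Gamma(\kappa)\rangle=2\int_{-\infty}^\infty\mathcal M_\kappa\big(\{e^{2(s_m-s)}\}_m\big)\,ds. \tag{6}$$

*Proof.* We have
$$\Gamma(\kappa)=\max_{C\ge0}\Big[2\sum_mC_m((Lh)_m+\kappa)-C^{\mathsf T}\Sigma C\Big].$$
For $t>0$ put $\phi(t)=\sum_{t_m\ge t}C_m/\sqrt{t_m}$, so that $C^{\mathsf T}\Sigma C=\int\phi^2dt$. Let $t(b)\in\{0,t_0,\dots,t_n\}$ be the length of $\{\phi>b\}$. The bracket equals
$$2\int_0^\infty\big[W_{t(b)}+\kappa\sqrt{t(b)}-b\,t(b)\big]db .$$
The pointwise maximizer $t(b)$ is nonincreasing and vanishes for large $b$, so it comes from an admissible $C$. This gives the first formula. Brownian scaling with $b=e^{-s}$ gives the second. ∎

For $s\ge0$, both $\mathcal M_\kappa((0,e^{-2s}])$ and $\mathcal M_\kappa([e^{2s},\infty))$ are $O(e^{-s})$. All end effects in (6) are therefore $O(1)$ in mean.

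**Lemma 3.** *Let $G$ be a standard Gaussian $d\times(n+1)$ matrix. If $s_n/d\to1$ and $(\delta-d)/\sqrt d\to\nu$, then $P(G\text{ absorbs})\to\Phi(\nu)$.*

*Proof.* Let $\Gamma_c$ be the first integral in (6) with $\kappa=0$ and with the maximum taken over all of $[1,t_n]$. By Groeneboom's description of the concave majorant [14],
$$\sup_{t\ge0}(W_t-bt)=\sum_i(b_i-b)_+\,\frac{g_i^2}{b_i^2}. \tag{7}$$
Here the slopes $b_i$ form a Poisson process of intensity $db/b$, the $g_i$ are independent standard Gaussians, and $g_i^2/b_i^2$ are the lengths of the faces. Integrating over $b\in[e^{-s_n},1]$ shows that $\Gamma_c$ differs by $O(1)$ in $L^1$ from $\sum_{e^{-s_n}\le b_i\le1}g_i^2$. This compound Poisson variable has mean $s_n$ and variance $3s_n$.

For convex cones $\mathcal K\subset\mathcal K'$, we have $\|\Pi'h-\Pi h\|^2\le\|\Pi'h\|^2-\|\Pi h\|^2$. Also $\nabla\|\Pi h\|^2=2\Pi h$. Apply the Gaussian Poincaré inequality to finite refinements of the grid and pass to the limit. This gives
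$$\operatorname{Var}(\Gamma_c-\Gamma(0))\le4\langle\Gamma_c-\Gamma(0)\rangle=o(d).$$
Hence $(\Gamma(0)-\delta)/\sqrt d$ tends in law to $\mathcal N(0,3)$.

We finish as in [15]. Let $V$ be distributed according to the conic intrinsic volumes of $\mathcal K$. By [16], $\Gamma(0)$ has the law of a chi-squared variable with $V$ degrees of freedom, and
$$P(V>d)\le P(G\text{ absorbs})\le P(V\ge d).$$
Since $V/d\to1$, the chi-squared fluctuation divided by $\sqrt d$ is asymptotically an independent $\mathcal N(0,2)$ variable. Dividing characteristic functions shows that $(V-\delta)/\sqrt d$ tends to $\mathcal N(0,1)$. ∎

### 3.4 Coupling with a Gaussian matrix

Let $U_{-1}$ be an auxiliary uniform unit vector orthogonal to $U_0$. Take fresh independent copies $\chi_m,\gamma_m$ of $\chi,\gamma$, independent of the walk, and put $\bar\chi=\langle\chi\rangle\sim\sqrt d$. Define $G$, $\Xi$ and $E=G-\Xi$ by their respective columns
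$$\chi_m\xi_m+\gamma_mU_{m-1},\qquad \bar\chi\,\xi_m,\qquad e_m=(\chi_m-\bar\chi)\xi_m+\gamma_mU_{m-1}.$$
Given the past, each column of $G$ is standard Gaussian. So $G$ is a standard Gaussian matrix, whereas $\Xi$ depends only on the walk.

The Maurey–Pisier inequality [17], applied to the Euclidean norm, states that $\langle\psi(\chi-\bar\chi)\rangle\le\langle\psi(\frac\pi2\gamma)\rangle$ for convex $\psi$. Thus, when bounding a convex function of $E$ conditionally on the walk, we may treat all its scalar coefficients as independent Gaussians, at the cost of a factor $\pi/2$. We call this the *Gaussian replacement*.

**Lemma 4.** *Put $P_m=\xi_m\xi_m^{\mathsf T}+U_{m-1}U_{m-1}^{\mathsf T}$ and $\Omega=\sum_m\omega_m^2P_m$. Then the operator norm $\|\Omega\|$ is $O_P(1)$, and*
$$\sup_{c\in\mathcal S}\|Ec\|=O_P(d^{5/12}).$$

*Proof.* Put $D_m=\sum_iL_{mi}e_i$. Then $\bar\chi\xi_m+e_m$ and $\bar\chi U_m+D_m$ are the columns of $G$ and $GL^{\mathsf T}$. Weight these columns by $\omega_m$ and $\omega_{m+1}$, respectively. The standard bound $\langle\|GM\|\rangle\le\sqrt d\|M\|+\|M\|_F$ and (5) show that both weighted matrices have norm $O_P(\sqrt d)$. Since $\langle\|e_m\|^2\rangle,\langle\|D_m\|^2\rangle\le2$, the weighted errors have Frobenius norm $O_P(\sqrt d)$. This proves the first claim.

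For the second claim, condition on the walk and make the Gaussian replacement. Cut each block into cells of clock length $\ell=1/\lceil d^{1/3}\rceil$. Call the first index of a nonempty cell its anchor, and let $D$ be the matrix of the $D_k$ at the anchors.

The cross-covariance of $D_k$ and $D_{k'}$ is $\sum_iL_{ki}L_{k'i}P_i$. It is positive semidefinite, with trace $2\Sigma_{kk'}$. The covariances at the anchors sum to at most $O(1/\ell)\,\Omega$. Wick's formula gives
$$\langle\|D\|^4\rangle\le\sum_{k,k'}\langle(D_k\cdot D_{k'})^2\rangle\le8\sum_{k,k'}\Sigma_{kk'}^2+O(\ell^{-2})\operatorname{tr}\Omega^2=O_P(d/\ell^2).$$

For $m$ with anchor $k$, put $D_m'=D_m-e^{-(s_m-s_k)}D_k$. By Doob's inequality, the maximum of $\|D'_m\|$ over a cell has fourth moment $O(\ell^2)$. Its maximum over a block therefore has second moment $O(\sqrt\ell)$. For $c=L^{\mathsf T}C\in\mathcal S$ we have $Ec=\sum_mC_mD_m$, so (5) yields
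$$\|Ec\|\le\sqrt e\,\Big[\|D\|+\Big(\sum_j\max_{m\in I_j}\|D'_m\|^2\Big)^{1/2}\Big]=O_P\big(d^{1/4}\ell^{-1/2}+d^{1/2}\ell^{1/4}\big).$$
Both terms are of order $d^{5/12}$. ∎

We use Gordon's min–max inequality [18] in the following form. Let $M$ be a standard Gaussian matrix, and let $\mathcal T$ be a deterministic closed set of pairs $(c,z)$ with $\|c\|=1$. For independent standard Gaussian vectors $g,h$ of the appropriate sizes,
$$P\big(\exists(c,z)\in\mathcal T:Mc=z\big)\le2P\big(\exists(c,z)\in\mathcal T:\|g-z\|\le h\cdot c\big). \tag{8}$$
Below, $g\in\mathbb R^d$ and $h\in\mathbb R^{n+1}$. They exchange roles when $M=G^{\mathsf T}$.

Define
$$\mathcal E_0(\kappa)=2\Big\langle\sup_{t\ge0}(W_t+\kappa\sqrt t-t)\Big\rangle,\qquad \mathcal E_\Delta(\kappa)=\frac2\Delta\int_0^\Delta\mathcal M_\kappa\big(e^{2(\Delta\mathbb Z-s)}\big)ds\quad(\Delta>0). \tag{9}$$
These functions of $\kappa\ge0$ are continuous, strictly increasing and unbounded, and $\mathcal E_0(0)=1$. If $\alpha\mathcal E_\Delta(0)<1$, let $\kappa_\Delta(\alpha)$ solve $\alpha\mathcal E_\Delta(\kappa)=1$. Otherwise put $\kappa_\Delta(\alpha)=0$.

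**Proposition 1.** *Select points of the walk whose consecutive clock gaps tend uniformly to $\Delta\ge0$ and add up to $(\alpha+o(1))d$, where $\alpha>0$. Then $\sqrt d$ times the distance from the origin to their convex hull tends in probability to $\kappa_\Delta(\alpha)$. If $\alpha\mathcal E_\Delta(0)>1$, the hull contains the origin w.h.p.*

*Proof.* Restrict $C$, and hence $\mathcal K$, to the selected points. Lemmas 2 and 4 still apply. Away from the ends, the grid in (6) converges locally to the grid in (9). Path continuity and the tail bounds after Lemma 2 give $\langle\Gamma(\kappa)\rangle/d\to\alpha\mathcal E_\Delta(\kappa)$. Since $\sqrt{\Gamma(\kappa)}$ is 1-Lipschitz in $h$, the same limit holds for $\Gamma(\kappa)/d$ in probability.

Suppose the distance is at most $\kappa/\bar\chi$. By Lemma 4, w.h.p. some $c\in\mathcal S$ then has $\|Gc\|\le\kappa\,p\cdot c+d^{0.45}$. The corresponding event on the right of (8) implies $\|g\|\le\sqrt{\Gamma(\kappa)}+d^{0.45}$. Its probability vanishes if $\alpha\mathcal E_\Delta(\kappa)<1$.

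Suppose the distance exceeds $\kappa/\bar\chi$. Separation gives a unit vector $w$ with $\Xi^{\mathsf T}w+\kappa p\in\mathcal K^\circ$. W.h.p., $G^{\mathsf T}w+\kappa p$ is then within $d^{0.45}$ of $\mathcal K^\circ$. Now the event on the right of (8) implies $\sqrt{\Gamma(\kappa)}\le\|g\|+d^{0.45}$. Its probability vanishes if $\alpha\mathcal E_\Delta(\kappa)>1$. ∎

### 3.5 The critical window

A uniform bound on $E$ cannot resolve the window. There $\sqrt\delta-\sqrt d$ is of order one, and so is $\|Ec\|$ for a single $c$. We use instead the fact that $E$ is centered given the walk, together with the small size of the sets of approximate solutions.

**Proposition 2.** *Suppose that $n\le d^3$, $s_n/d\to1$ and $(\delta-d)/\sqrt d\to\nu$. Then w.h.p. $\Xi$ absorbs if and only if $G$ does. Hence the walk surrounds the origin with limiting probability $\Phi(\nu)$.*

*Proof.* We discard events of vanishing probability without further mention. Put $\rho=d^{-1/25}$, $\Lambda=\ln d$ and $\hat p=p/\|p\|$. Define
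$$\mathcal A_j(M)=\{c\in\mathcal S:\|Mc\|\le j\rho^2\sqrt d\},\qquad \mathcal B_j(M)=\{w:\|w\|=1,\ \|\Pi M^{\mathsf T}w\|\le j\rho^2\sqrt d\}.$$
The sets $\mathcal A=\mathcal A_1(\Xi)$ and $\mathcal B=\mathcal B_1(\Xi)$ depend only on the walk. Since $d^{5/12}=o(\rho^2\sqrt d)$, Lemma 4 gives $\mathcal A\subset\mathcal A_2(G)$ and $\mathcal B\subset\mathcal B_2(G)$. Both $\|g\|$ and $\|\Pi h\|$ lie between $(1-\rho^2)\sqrt d$ and $(1+\rho^2)\sqrt d$.

*Step 1: approximate solutions are spread out.* All entries of $h$ and $Lh$ have absolute value at most $\Lambda$. Write $\Pi h=L^{\mathsf T}C$. Optimality gives $(\Sigma C)_k=(Lh)_k$ whenever $C_k>0$. Using the nearest such $k$ on either side of $m$, we obtain
$$0\le(\Pi h)_m\le\omega_m\Lambda,\qquad 0\le(L\Pi h)_m\le2\Lambda .$$
Because $p_m\ge\omega_m/2$, we also have $p\cdot\Pi h\ge\|\Pi h\|^2/(2\Lambda)$. Thus $\Pi h/\sqrt d\in\mathcal P$ and $h-\Pi h\in\mathcal P'$ for the deterministic sets
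$$\mathcal P=\Big\{c:0\le c_m\le\frac{\omega_m\Lambda}{\sqrt d}\ \ \forall m\Big\},\qquad \mathcal P'=\Big\{z:\|z\|_\infty,\|Lz\|_\infty\le3\Lambda,\ \ p\cdot z\le-\frac d{3\Lambda}\Big\}.$$

Suppose that $c\in\mathcal S$, $\|z\|\le2\rho^2\sqrt d$ and $\|g-z\|\le h\cdot c$. Then $\Pi h\cdot c\ge h\cdot c\ge(1-3\rho^2)\sqrt d$. It follows that $\|c-\Pi h/\sqrt d\|\le3\rho$.

Suppose next that $z$ is within $2\rho^2\sqrt d$ of some $z'\in\mathcal K^\circ$, and that $\|h-z\|\le\|g\|$. Since $h-\Pi h$ is the projection of $h$ onto $\mathcal K^\circ$,
$$\|z'-(h-\Pi h)\|^2\le\|h-z'\|^2-\|\Pi h\|^2\le9\rho^2d .$$
Applying (8) to the pairs that are far from $\mathcal P$, or from $\mathcal P'$, gives
$$\operatorname{dist}(c,\mathcal P)\le4\rho\quad(c\in\mathcal A),\qquad \operatorname{dist}(G^{\mathsf T}w,\mathcal P')\le4\rho\sqrt d\quad(w\in\mathcal B). \tag{10}$$
Now $\|p\|=O(\sqrt d)$, and $p\cdot c'\ge\sqrt d\,\|c'\|^2/(2\Lambda)$ for $c'\in\mathcal P$. Hence there is a constant $c_0>0$ such that
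$$\hat p\cdot c\ge c_0/\Lambda\quad(c\in\mathcal A),\qquad -w\cdot G\hat p\ge c_0\sqrt d/\Lambda\quad(w\in\mathcal B). \tag{11}$$

*Step 2: approximate solutions have small Gaussian width.* Append an independent Gaussian row $h'$ to $G$. Apply (8) to $c\in\mathcal S$ and $z=(z_1,z_2)$, with $\|z_1\|\le2\rho^2\sqrt d$ and $|z_2|\ge4\rho\sqrt d$. The event on the right fails, because
$$(1-3\rho^2)^2d+15\rho^2d>(1+\rho^2)^2d .$$
So $|h'\cdot c|<4\rho\sqrt d$ on $\mathcal A_2(G)$.

The same argument applies to $G^{\mathsf T}$ with an appended row $g'$. In that case we take $\operatorname{dist}(z_1,\mathcal K^\circ)\le2\rho^2\sqrt d$, which forces $\|h-z_1\|\ge(1-3\rho^2)\sqrt d$. The two suprema are 1-Lipschitz in $h'$ and $g'$, so Gaussian concentration gives
$$\Big\langle\sup_{c\in\mathcal A}|h'\cdot c|\Big\rangle_{h'}\le5\rho\sqrt d,\qquad \Big\langle\sup_{w\in\mathcal B}|g'\cdot w|\Big\rangle_{g'}\le5\rho\sqrt d. \tag{12}$$

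*Step 3: disagreement forces $E$ to act strongly.* Put $\varepsilon=1/(\Lambda\sqrt d)$ and $G^\pm=G(I\pm\varepsilon\hat p\hat p^{\mathsf T})$. Since $p\in\mathcal K$ and $p\cdot c>0$ on $\mathcal S$, absorption by $G^+$ implies absorption by $G$, which implies absorption by $G^-$.

These matrices differ only in the scale of the $d$-dimensional Gaussian vector $G\hat p$. The relative entropy between their laws is $O(d\varepsilon^2)\to0$. The three nested events therefore coincide w.h.p.

(i) Suppose that $\Xi$ absorbs and $G$ does not. Choose $c\in\mathcal S$ with $\Xi c=0$, as a function of $\Xi$ alone. Since $G^-$ does not absorb, some unit vector $w$ has $(G^-)^{\mathsf T}w\in\mathcal K^\circ$. Testing this on $p$ gives $w\cdot G\hat p\le0$. Hence $G^{\mathsf T}w\in\mathcal K^\circ$, and $w\in\mathcal B$ by Lemma 4. Moreover,
$$w\cdot Ec=w\cdot Gc\le\varepsilon\,(w\cdot G\hat p)(\hat p\cdot c).$$

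(ii) Suppose that $G$ absorbs and $\Xi$ does not. Choose a unit vector $w$ with $\Xi^{\mathsf T}w\in\mathcal K^\circ$, as a function of $\Xi$ alone. Some $c\in\mathcal S$ has $G^+c=0$. Then $\|Gc\|\le1$, so $c\in\mathcal A$ by Lemma 4. Moreover,
$$w\cdot Ec\ge w\cdot Gc=-\varepsilon\,(w\cdot G\hat p)(\hat p\cdot c).$$

In both cases (11) gives
$$|w\cdot Ec|\ge c_0^2/\Lambda^3. \tag{13}$$

*Step 4: $E$ acts weakly.* We condition on the walk, which fixes $\mathcal A$ and $\mathcal B$.

In case (i), $c$ is also fixed. By (10), $c=c'+c''$ with $c'\in\mathcal P$ and $\|c''\|\le4\rho$. Then $\langle\|Ec''\|\rangle=O(\rho)$. After the Gaussian replacement, $Ec'$ has covariance at most $\Lambda^2\Omega/d$. By (12) and Lemma 4,
$$\sup_{w\in\mathcal B}|w\cdot Ec|=O_P(\rho\Lambda).$$

In case (ii), $w$ is fixed. The Gaussian replacement turns $w\cdot Ec$ into $\sum_mc_mb_mh'_m$, where $b_m^2=w^{\mathsf T}P_mw$. Put $b'_m=\min(b_m,7\Lambda/\sqrt d)$ and $b''=b-b'$. We claim that
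$$\sum_m\omega_m^2(b''_m)^2=O_P(\rho^2). \tag{14}$$
By (10), $G^{\mathsf T}w=z'+z''$ with $z'\in\mathcal P'$ and $\|z''\|\le4\rho\sqrt d$. Thus
$$\bar\chi\,w\cdot\xi_m=z'_m+z''_m-w\cdot e_m,\qquad \bar\chi\,w\cdot U_m=(Lz')_m+(Lz'')_m-w\cdot D_m .$$
The $z'$ terms are at most $3\Lambda$ in absolute value, and $|w\cdot U_{-1}|\le\Lambda/\sqrt d$. Weight the squares of the remaining terms by $\omega_m^2$ and $\omega_{m+1}^2$, respectively. By (5), the $z''$ terms sum to $O(\rho^2d)$. The sums of the $e_m$ and $D_m$ terms have conditional mean $O(w^{\mathsf T}\Omega w)=O_P(1)$. This proves (14), which is a statement about the walk alone.

By (12), the part with $b'$ has mean supremum $O(\rho\Lambda)$ over $\mathcal A$. For the other part, put $\psi_m=b''_mh'_m$. By (5), and by Doob's inequality for the martingale $e^{s_m}(L\psi)_m$,
$$\Big\langle\sup_{c\in\mathcal S}(c\cdot\psi)^2\Big\rangle\le e\sum_j\Big\langle\max_{m\in I_j}(L\psi)_m^2\Big\rangle\le4e\sum_j\sum_{s_i<j+1}e^{2(s_i-j)}\omega_i^2(b_i'')^2=O_P(\rho^2).$$

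So in both cases $|w\cdot Ec|=O_P(\rho\Lambda)=o_P(\Lambda^{-3})$. In view of (13), the two cases have vanishing probability. Lemma 3 completes the proof. ∎

### 3.6 The cost of discrete steps

It remains to evaluate $\delta$ to within $o(\sqrt N)$. We use the method of Asmussen, Glynn and Pitman [19] for the error in a sampled Brownian maximum.

**Proposition 3.** *Suppose that $s_n/N\to1$ and that all clock increments have the form in Lemma 1(c). Then*
$$s_n-\delta=\big(\nu_0+o_P(1)\big)\sqrt N,\qquad \nu_0=\frac{8\beta}3\sqrt{\frac\mu\pi}, \tag{15}$$
*where, with $\zeta$ the Riemann zeta function,*
$$\beta=\frac12+\frac1\pi\quad\text{if }T_m\sim\chi_1^2,\qquad \beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\quad\text{if }T_m=1 .$$

*Proof.* Let $A_t=W_t-t$ attain its maximum at $\tau$, so that $\langle A_\tau\rangle=1/2$. By (7), $\tau=\sum_{b_i>1}g_i^2/b_i^2$. Its Laplace transform is $2/(1+\sqrt{1+2q})$. Hence $\tau$ has the law of a uniform variable on $[0,1]$ times an independent $\chi^2_1$ variable, and
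$$\langle\sqrt\tau\rangle=\tfrac23\sqrt{2/\pi}.$$

Define
$$\Psi(\tau,s)=\Big\langle A_\tau-\max_m\big(A_{\tau\exp(2(s_m-s))}\big)_+\,\Big|\,\tau\Big\rangle .$$
In (6), restrict $s$ to $[0,s_n]$ and shift it by $\frac12\ln\tau$. Since $\langle A_\tau|\ln\tau|\rangle<\infty$, we get
$$s_n-\delta=2\Big\langle\int_0^{s_n}\Psi(\tau,s)\,ds\Big\rangle_\tau+O(1). \tag{16}$$

We use the path decomposition at the maximum [20]. Given $\tau$, the processes $A_\tau-A_{\tau\pm t}$ are independent. The forward one is the norm of a three-dimensional Brownian motion with unit drift. On finite intervals, both have laws absolutely continuous with respect to the three-dimensional Bessel process. There are two consequences.

First, using only the next grid point gives
$$\sqrt N\,\Psi(\tau,s)=O\big((1+\tau)\sqrt{T_m}\big)\qquad(s_{m-1}\le s\le s_m). \tag{17}$$

Second, for fixed $\tau$, the process $\sqrt N(A_\tau-A_{\tau+t/N})$ tends locally to a two-sided three-dimensional Bessel process $\mathcal R_t$. By transience, its infimum over $|t|\ge T$ diverges in probability as $N\to\infty$ and then $T\to\infty$. Therefore, uniformly over those $s$ whose gap $T_m$ is bounded,
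$$\sqrt N\,\Psi(\tau,s)=\sqrt{2\mu\tau}\,\Big\langle\min_j\mathcal R_{N(s_j-s)/\mu}\Big\rangle_{\mathcal R}+o(1).$$

Apart from a small fraction of the values of $s$, the average on the right is approximated by a continuous function of finitely many neighboring gaps and of the position of $s$ in its gap. Large gaps are controlled by (17). By the law of large numbers, its mean over $s\in[0,s_n]$ tends to
$$\beta=\Big\langle\min_{t\in S_\infty}\mathcal R_t\Big\rangle,$$
where $S_\infty$ is an independent stationary renewal process with gaps distributed as $T_m$. The bound (17) also allows us to average over $\tau$. Thus (16) equals $(2\beta\sqrt{2\mu}\,\langle\sqrt\tau\rangle+o_P(1))\sqrt N$, which is (15).

For unit gaps, $\beta=-\zeta(1/2)/\sqrt{2\pi}$ by [19].

For $\chi_1^2$ gaps, apply the same local argument to the grid $q(T_1+\dots+T_j)$, $j\ge0$, with the renewal theorem in place of the law of large numbers. As $q\to0$, the mean maximum of $A$ on this grid is $\frac12-(\beta+o(1))\sqrt q$.

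On the other hand, a random walk $X_j$ with $X_0=0$ satisfies $\langle\sup_jX_j\rangle=\sum_{j\ge1}\langle(X_j)_+\rangle/j$ [21]. Summing the power series of the $\chi_j^2$ densities $\pi_j$ gives
$$\sum_{j\ge1}\frac{\pi_j(t)}j=\frac1t\Big(\Phi(\sqrt t)-\frac12e^{-t/2}\Big).$$
Also $\int_0^\infty\langle(A_t)_+\rangle\,dt/t=1/2$. Hence
$$\beta=\lim_{q\to0}\int_0^\infty\Big(H(\sqrt t)+\frac12e^{-t/2}\Big)\frac{\langle(A_{qt})_+\rangle}{\sqrt q}\,\frac{dt}t=\int_0^\infty\frac{H(\sqrt t)+\frac12e^{-t/2}}{\sqrt{2\pi t}}\,dt=\frac1\pi+\frac12 .\qquad∎$$

## 4. Results and Discussion

**Theorem 1.** *Under the assumptions of Section 2, for every real $\nu$,*
$$\lim_{N\to\infty}P\big(\lambda m_*\le N^2+\nu N^{3/2}\big)=\Phi(\nu-\nu_0).$$
*In the linear case,*
$$\lambda=\eta,\qquad \nu_0=\frac83\Big(\frac12+\frac1\pi\Big)\sqrt{\frac\eta\pi}.$$
*In the nonlinear case,*
$$\lambda=\frac{1-R_*^2}{\pi\epsilon_*},\qquad \nu_0=-\frac{8\,\zeta(1/2)}{3\sqrt{2\pi}}\cdot\frac{\sqrt{1-R_*^2}}{\pi\epsilon_*}.$$

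*Proof.* Put $n=\lfloor(N^2+\nu N^{3/2})/\lambda\rfloor$ and condition on the scalars of Section 3.2. For the walk from $m_0$ to $n$, Lemma 1 and Proposition 3 give $(\delta-d)/\sqrt d\to\nu-\nu_0$ in probability. The function $\mathcal M_0$ is monotone and subadditive. So by (6), including the first $m_0$ steps changes $\delta$ by only $O_P(N^{1/4})$. By Proposition 2, both walks surround the origin with limiting probability $\Phi(\nu-\nu_0)$.

If $m_*\le n$, the longer walk surrounds the origin. If the shorter walk does so, then w.h.p. $m_*\le n$. In the nonlinear case this uses that $r^m$ has the sign of $R_*$ for $m\ge m_0$. ∎

**Theorem 2.** *Under the same assumptions, fix $\alpha>0$ and $\Delta\ge0$. Take a brother every $\max(1,\lfloor\Delta N/\lambda\rfloor)$ steps between steps $\lceil N^{5/4}\rceil$ and $\alpha N^2/\lambda$. With $\kappa_\Delta(\alpha)$ defined after (9), the following limits hold in probability:*
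$$N\Big(\min_C\epsilon_g-\frac{\sigma_B^2}2\Big)\to\frac{\eta\sigma^2}{2(2-\eta)}\,\kappa_\Delta(\alpha)^2\qquad\text{(linear)},$$
$$N\min_C\,(1-\bar R^2)\to\frac{1-R_*^2}{R_*^2}\,\kappa_\Delta(\alpha)^2\qquad\text{(nonlinear)}.$$
*If $\alpha\mathcal E_\Delta(0)>1$, these brothers admit an exact ensemble w.h.p.*

*Proof.* Lemma 1 verifies the hypotheses of Proposition 1. Uniformly over the brothers, $\|Y^m\|=(y_*+o(1))\sqrt N$. Hence $\min_C\|\sum_kC_kY^{m_k}\|\to y_*\kappa_\Delta(\alpha)$. Substitute this into (1) and (2). ∎

**Dependence on the parameters.** In the linear case, the limit law of $m_*$ does not depend on the noise level. In the nonlinear case it does not depend on the learning rate. For the width $a=2$ used in [4], we find $\epsilon_*\simeq0.285$, $m_*\simeq1.91N^2$ and $\nu_0\simeq1.19$.

The noiseless linear model is different. If $\sigma=0$, then $f/y=-\eta\gamma$, so the angles in (3) are independent and identically distributed. The clock estimates of Lemma 1 then hold directly, and Theorem 1 follows with $\lambda=\mu=\eta^2/2$ and $\nu_0$ given by (15). At $\eta=1$, any fixed amount of noise therefore halves the waiting time to leading order.

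**Failure of the diffusion approximation.** For a continuously observed Ornstein–Uhlenbeck path, the setting of [12], the proof of Lemma 3 gives $\delta=s_n+O(1)$. Its transition is centered at $\nu=0$. For the linear student with $\eta=1$, this predicts an exact ensemble after $N^2$ examples with probability $1/2$. The true limiting probability is $\Phi(-1.231)\simeq0.11$. Sampling the path at discrete steps costs order $N^{-1/2}$ per relaxation time, and this cost accumulates over $N$ relaxation times.

**Comparison with independent students.** With uniform weights and $\Delta=0$, Lemma 4 shows that $\kappa^2$ in Theorem 2 is replaced by $\lim N\,C^{\mathsf T}\Sigma C=2/\alpha$. At the transition $\alpha=1$, the uniform average is thus as accurate as the average of $N/2$ students with independent isotropic errors of the same size. About $2N$ such students are needed to surround the teacher [5]. At equal accuracy of the uniform average, the history is four times as effective at surrounding the teacher.

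**Finite intervals.** For a single point, (6) equals $\int Dv\,(v+\kappa)_+^2$, the expression in Gardner's formula [6]. Equation (9) is its counterpart for Markov-correlated points. Proposition 1 also shows that a spherical walk of fixed angle $\theta\in(0,\pi/2)$ first surrounds the origin after
$$\frac{(1+o_P(1))\,d}{\Delta\,\mathcal E_\Delta(0)}\ \text{ steps},\qquad \Delta=-\ln\cos\theta .$$
This supplies the sharp constant for the walk of [10].

**Meaning of exactness.** The optimal weights depend on $B$. The theorems therefore describe what a time-domain ensemble can represent, and do not give a learning algorithm. One consequence needs no knowledge of $B$. In the linear case, separation shows that $n\ge m_*$ holds exactly when
$$\min_{m\le n}J^m\cdot x\le B\cdot x\le\max_{m\le n}J^m\cdot x\qquad\text{for every }x .$$
Theorem 1 gives the limiting probability that the brothers bracket the teacher on all inputs at once, in terms of $n$, $N$ and $\eta$ alone.

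## 5. Conclusion

We have determined when a time-domain ensemble can first reproduce the teacher, or the teacher's axis, in a noisy linear model and a nonmonotonic-teacher model with isotropic Gaussian inputs. This happens after about $N^2/\lambda$ examples, with Gaussian fluctuations of size $N^{3/2}/\lambda$. The two-time overlap fixes both scales. The center of the transition also depends on the sizes of the individual updates, which the diffusion approximation discards. Before the transition, the best error is given by the mean maximum of a Brownian motion with drift $\kappa\sqrt t-t$.
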